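# A Short Proof of the Softassign Lyapunov Theorem with Approximate Sinkhorn Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

Softassign is an iterative method for quadratic assignment in which each step calls Sinkhorn balancing. Rangarajan, Yuille and Mjolsness showed that its energy falls at every step longer than an explicit threshold, provided the temperature is fixed, the benefit matrix is symmetric and positive definite, the column sums are exact and the row sums are within $\epsilon<1$ of one. Their proof rests on a separate bound for the Lagrange parameters. Here, we prove the theorem without estimating any Lagrange parameter: we compare each new row with each old row by Gibbs' inequality, and take an average. The resulting threshold is smaller than the original by a factor of at least $\sqrt2$. For $\epsilon\le 1/4$, a second comparison gives a threshold for any differentiable convex barrier function.

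## 1 Introduction

Iterations that alternate linearization with matrix balancing are a standard tool for matching problems. The softassign algorithm (Rangarajan et al., 1996; Gold and Rangarajan, 1996) is an early example, and the same scheme is now used for entropic Gromov–Wasserstein problems (Peyré et al., 2016). When balancing is exact, descent of the energy is well understood (Rangarajan et al., 1997) and is an instance of the concave-convex procedure (Yuille and Rangarajan, 2003). In practice, balancing is stopped early. Recent analyses of related algorithms allow for this by assuming an inner solver of given accuracy and bounding a measure of stationarity (Marks et al., 2026; Houry et al., 2026).

The main theorem of (Rangarajan et al., 1999) instead guarantees descent directly from the error in the row sums. Its proof isolates an error term containing the row Lagrange parameters. An appendix, following (Yuille and Kosowsky, 1991), then bounds these parameters by eliminating the column parameters, fixing a normalization and estimating a softmax. We know of no other published proof, but later results suggest two. One could shorten the appendix using the standard bound on Sinkhorn potentials (Dvurechensky et al., 2018), which keeps the same two-stage plan. Or one could invoke the stability of entropic transport under a change of marginals (Eckstein and Nutz, 2022), which is proved by constructing an auxiliary "shadow" matrix and applying the data processing inequality.

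In this paper, we give a proof that needs neither a bound on the parameters nor a shadow. Each normalized row of the new matrix minimizes a free energy, so it does at least as well as *every* normalized row of the old matrix. A weighted average of these comparisons proves the theorem. The row parameters disappear on normalization, and the column parameters cancel in the average.

The idea of coupling the old and new row sums is taken from Eckstein and Nutz, and inequality (11) below is a finite case of their stability estimate (their Theorem 3.7 and Remark 3.14). Our contribution is to derive it in one averaging step and to obtain the softassign theorem from it. Section 3.1 recalls the exact case for completeness. Section 3.2.1 contains the new proof, and Section 3.2.2 treats other barrier functions.

## 2 The Softassign Quadratic Assignment Algorithm

Fix $N\ge2$ and an inverse temperature $\beta>0$. Let $A$ be an $N\times N$ matrix, and let the quadratic benefit matrix $C$ satisfy $C_{ai;bj}=C_{bj;ai}$. We write $(CX)_{ai}=\sum_{bj}C_{ai;bj}X_{bj}$, $\langle X,Y\rangle=\sum_{ai}X_{ai}Y_{ai}$ and $\|X\|^2=\langle X,X\rangle$. For a barrier function $\phi$ that is convex and differentiable on $(0,1)$, the energy is

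$$L(X)=-\frac12\langle X,CX\rangle+\langle A,X\rangle+\frac1\beta\sum_{ai}\phi(X_{ai}). \tag{1}$$

We study one step, from $M=M^{(n)}$ to $P=M^{(n+1)}$. Both matrices have positive entries and unit column sums. With $B=CM-A$, the update is

$$\frac1\beta\phi'(P_{ai})=B_{ai}-\mu_a-\nu_i, \tag{2}$$

where $\mu$ and $\nu$ are the row and column Lagrange parameters. Softassign uses the entropy barrier $\phi(x)=x\log x$, for which (2) reads

$$P_{ai}=\exp\left[\beta\left(B_{ai}-\mu_a-\nu_i\right)-1\right]. \tag{3}$$

The parameters are found by alternately normalizing rows and columns (Sinkhorn, 1964). Each normalization preserves the form (3), and balancing is stopped after a column normalization. The outer iteration at this temperature stops once the root mean square change $\|P-M\|/N$ is at most $\delta$.

The problem data enter the threshold through the constant

$$R=\sum_j\max_{a,b,c,i}\left(C_{ai;cj}-C_{bi;cj}\right)+\max_{a,b,i}\left(A_{ai}-A_{bi}\right)\ \ge 0. \tag{4}$$

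Table 1: Notation for one step

| Symbol | Meaning |
|---|---|
| $M$, $P$ | old and new match matrices |
| $\Delta$ | the change $P-M$ |
| $r_a$, $s_a$ | sums of row $a$ of $M$ and of $P$ |
| $\epsilon$ | tolerance on the row sums |
| $\delta$ | stopping threshold for the outer iteration |

## 3 Convergence Properties

We begin with two elementary facts, both present in the earlier analyses. First, let

$$F(X)=\frac1\beta\sum_{ai}\phi(X_{ai})-\langle B,X\rangle .$$

Since $C$ is symmetric, $L(X)-F(X)=\frac12\langle M,CM\rangle-\frac12\langle X-M,C(X-M)\rangle$. Hence

$$L(M)-L(P)=\frac12\langle\Delta,C\Delta\rangle+F(M)-F(P). \tag{5}$$

Second, each column of $M$ is a probability vector, so for all $a,b,i$,

$$B_{ai}-B_{bi}=\sum_j\sum_c\left(C_{ai;cj}-C_{bi;cj}\right)M_{cj}+A_{bi}-A_{ai}\le R. \tag{6}$$

By (5), the only question is how far $F(P)$ can exceed $F(M)$.

### 3.1 Exact Sinkhorn balancing

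**Theorem 1** (Rangarajan et al., 1999) Suppose that $M$ and $P$ are doubly stochastic and satisfy (2), and that $C$ is positive definite on matrices with zero row and column sums. Then $L(P)<L(M)$ unless $P=M$.

**Proof:** By convexity and (2), any positive $X$ with the same row and column sums as $P$ satisfies

$$F(X)-F(P)\ge-\sum_{ai}(\mu_a+\nu_i)(X_{ai}-P_{ai})=0. \tag{7}$$

Take $X=M$ and use (5). $\square$

This is the usual concave-convex argument. It breaks down when $M$ and $P$ have different row sums.

### 3.2 Approximate Sinkhorn balancing

#### 3.2.1 The entropy barrier function

**Theorem 2** Let $\phi(x)=x\log x$, let $P$ be given by (3), and assume:

(i) The columns of $M$ and $P$ sum to one.

(ii) The row sums satisfy $|r_a-1|<\epsilon$ and $|s_a-1|<\epsilon$ for all $a$, where $0<\epsilon<1$.

(iii) For some $\lambda>0$, $\langle Y,CY\rangle\ge\lambda\|Y\|^2$ whenever the columns of $Y$ sum to zero.

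Then

$$L(M)-L(P)\ \ge\ \frac\lambda2\|\Delta\|^2-N\epsilon\left(R+\frac\epsilon\beta\right). \tag{8}$$

**Proof:** Let $m_b=(M_{bi}/r_b)_i$ and $p_a=(P_{ai}/s_a)_i$ be the normalized rows. For a positive probability vector $x$, define the free energy of $x$ in row $a$ by

$$g_a(x)=\sum_i x_i\left(\frac1\beta\log x_i-B_{ai}+\nu_i\right).$$

*Compare the rows.* By (3), $\frac1\beta\log p_{ai}-B_{ai}+\nu_i$ does not depend on $i$. Hence $g_a(x)-g_a(p_a)=\frac1\beta\sum_i x_i\log(x_i/p_{ai})$, which is nonnegative by Gibbs' inequality. Also $g_a\le g_b+R$ by (6). So for all $a$ and $b$,

$$g_a(p_a)\le g_a(m_b)\le g_b(m_b)+R\,\mathbf 1_{a\ne b}. \tag{9}$$

*Average.* Since $\sum_a r_a=\sum_a s_a=N$, there are weights $\pi_{ab}\ge0$ with

$$\sum_b\pi_{ab}=s_a,\qquad \sum_a\pi_{ab}=r_b,\qquad \sum_{a\ne b}\pi_{ab}=\tau:=\frac12\sum_a|s_a-r_a|\le N\epsilon. \tag{10}$$

Indeed, take $\pi_{aa}=\min(r_a,s_a)$ and, for $a\ne b$, $\pi_{ab}=(s_a-r_a)_+(r_b-s_b)_+/\tau$, read as zero if $\tau=0$. (This is the classical maximal coupling; see Lindvall, 1992.) Multiplying (9) by $\pi_{ab}$ and summing gives

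$$\sum_a s_a\,g_a(p_a)\le\sum_b r_b\,g_b(m_b)+N\epsilon R.$$

Now write out both sides. By (i), the terms in $\nu$ add up to $\sum_i\nu_i$ on each side and cancel, leaving

$$F(P)-\frac1\beta\sum_a s_a\log s_a\ \le\ F(M)-\frac1\beta\sum_a r_a\log r_a+N\epsilon R. \tag{11}$$

Finally, $u-1\le u\log u\le(u-1)+(u-1)^2$ for $u>0$. Thus $\sum_a r_a\log r_a\ge0$ and $\sum_a s_a\log s_a\le N\epsilon^2$, so $F(P)-F(M)\le N\epsilon(R+\epsilon/\beta)$. Substitute this in (5) and apply (iii) to $\Delta$. $\square$

The main theorem of (Rangarajan et al., 1999), their Theorem 2, follows with its original constant.

**Corollary** Suppose that (i)–(iii) hold at every step of the iteration (3), and that

(iv) the stopping threshold satisfies
$$\delta>2\sqrt{\frac{\epsilon K}{\lambda N}},\qquad K=R+\frac1\beta\log\frac{N-1+\epsilon}{1-\epsilon}.$$

Then $L$ is a discrete-time Lyapunov function: every step with $\|\Delta\|/N\ge\delta$ lowers it by more than $\lambda N^2\delta^2/4$. In particular, the stopping criterion is met after finitely many steps.

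**Proof:** Since $N\ge2$, we have $\log\frac{N-1+\epsilon}{1-\epsilon}\ge-\log(1-\epsilon)\ge\epsilon$. The error term in (8) is therefore at most $N\epsilon K<\lambda N^2\delta^2/4$, while the first term is at least $\lambda N^2\delta^2/2$. Termination follows because $L$ is bounded on positive matrices with unit column sums. $\square$

In fact, (8) gives descent and termination as soon as

$$\delta>\sqrt{\frac{2\epsilon\,(R+\epsilon/\beta)}{\lambda N}},$$

and this threshold is at most $1/\sqrt2$ times the one in (iv). As in the original proof, (i) and (ii) are needed at both ends of a step. If the initial matrix violates them, the results apply from the first balanced matrix onward.

#### 3.2.2 Other barrier functions

Rangarajan et al. (1999) left approximate balancing with a general barrier open, because the Lagrange parameters appeared hard to control. They can be avoided here too, by the familiar device of mixing with an interior point (Robinson, 1975). This subsection is not needed for Theorem 2.

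**Theorem 3** Let $\phi$ be convex and differentiable on $(0,1)$. Assume (2) and (i)–(iii), with $\epsilon\le1/4$. Put $\kappa=\max\{\phi(\frac1{4N}),\phi(\frac7{4N})\}-\phi(\frac1N)$. Then

$$L(M)-L(P)\ge\frac\lambda2\|\Delta\|^2-4N\epsilon\left(R+\frac{N\kappa}\beta\right).$$

Hence $L$ decreases whenever $\|\Delta\|/N>\sqrt{8\epsilon(R+N\kappa/\beta)/(\lambda N)}$.

**Proof:** Let $t=4\epsilon\le1$ and $Q_{ai}=\frac1N\left(r_a+\frac{s_a-r_a}{t}\right)$. The entries of $Q$ lie in $[\frac1{4N},\frac7{4N}]$, and its columns sum to one. The matrix $X=(1-t)M+tQ$ has the same row and column sums as $P$. By (7) and convexity,

$$F(P)\le F(X)\le F(M)+t\left[F(Q)-F(M)\right].$$

Applying (6) in each column gives $\langle B,M-Q\rangle\le NR$. Jensen's inequality gives $\sum_{ai}\phi(M_{ai})\ge N^2\phi(1/N)$, so $\sum_{ai}[\phi(Q_{ai})-\phi(M_{ai})]\le N^2\kappa$. Thus $F(Q)-F(M)\le NR+N^2\kappa/\beta$, and (5) and (iii) finish the proof. $\square$

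## 4 Examples

We show that little is lost in (8). Let $N$ be even, and choose signs $\sigma_a=\pm1$ summing to zero. Take $C=\lambda I$ and $A_{ai}=\alpha\sigma_a/2$ with $\alpha\ge0$, so that $R=N\lambda+\alpha$. For $0<\eta<\epsilon$, let $P_{ai}=(1+\eta\sigma_a)/N$. If $M$ is constant along each row, so is $B$, and $P$ has the form (3) with $\nu=0$ and a suitable $\mu$.

First, let $M_{ai}=(1-\eta\sigma_a)/N$. The quadratic and entropy terms of $L$ agree at $M$ and $P$, so $L(P)-L(M)=N\alpha\eta$. Letting $\alpha\to\infty$ and $\eta\to\epsilon$ shows that the coefficient $N\epsilon$ of $R$ in (8) cannot be reduced.

Next, let $\alpha=0$ and $M_{ai}=1/N$. Then

$$L(P)-L(M)=\frac N{2\beta}\left[(1+\eta)\log(1+\eta)+(1-\eta)\log(1-\eta)\right]-\frac{\lambda\eta^2}2\ \ge\ \frac{N\eta^2}{2\beta}-\frac{\lambda\eta^2}2 .$$

Letting $\beta\to0$ and $\eta\to\epsilon$ shows that the term $N\epsilon^2/\beta$ is optimal to within a factor of two.

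Finally, the experiments in (Rangarajan et al., 1999) use $N=13$, $\epsilon=10^{-6}$ and an initial $\beta=0.01$. There the temperature term in $K$ is about $248$, whereas its replacement $\epsilon/\beta$ is $10^{-4}$.

## 5 Discussion

The proof separates the two costs of stopping Sinkhorn balancing early. Mass at most $N\epsilon$ must be compared across different rows, at a price of at most $R$ per unit. The entropy of the row sums may also change, but only at second order in $\epsilon$. The second cost can be absorbed into the energy: by (5) and (11), the function $L(M)-\frac1\beta\sum_a r_a\log r_a$ falls by at least $\frac\lambda2\|\Delta\|^2-N\epsilon R$ at each step. This function equals $L$ on doubly stochastic matrices, and its descent threshold does not depend on the temperature.

Like the original theorem, our results concern descent at a fixed temperature until the stopping criterion is met. They do not assert that the iterates converge to a fixed point when $\epsilon>0$ is held fixed.
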